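# Nonconvex-Concave Minimax Optimization with Two Weak Convexity Moduli: Tight Randomized Complexity at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvexity of a smooth nonconvex-concave problem $\min_x\max_y f(x,y)$ can be measured in two ways: by the weak convexity modulus $m$ of the slices $f(\cdot,y)$, or by the modulus $\rho\le m$ of the primal function $\max_y f(\cdot,y)$. We determine how each affects the cost of finding an $\epsilon$-stationary point of the Moreau envelope. Let $\ell$ be the smoothness constant, $D_{\mathcal Y}$ the dual diameter and $\Delta$ the initial primal gap. For all $0<\rho\le m\le\ell$ and all sufficiently small $\epsilon$, the dimension-free randomized first-order complexity is
$$\Theta\big(\ell\,m^{1/4}\rho^{3/4}D_{\mathcal Y}\Delta\,\epsilon^{-3}\big),$$
with absolute constants and no logarithmic factor. The upper bound comes from a Catalyst scheme whose inner accuracy is random. The lower bound holds for every randomized algorithm. Its instances have nonconvex regions that disappear when the dual variable is maximized out.

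## 1 Introduction

We study the minimax problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\tag{1}$$
where $f$ is $\ell$-smooth and concave in $y$, $\mathcal X$ is closed and convex, and $\mathcal Y$ is compact and convex. Such nonconvex-concave (NC-C) problems include distributionally robust learning and the minimization of a worst-case loss. The usual goal is a nearly stationary point of the primal function $g(x)=\max_{y\in\mathcal Y}f(x,y)$.

The Catalyst method of Yang, Zhang, Kiyavash and He [21] adds a proximal term in $x$ and solves a sequence of strongly-convex-concave (SC-C) subproblems. This term has two jobs. The outer analysis needs it to convexify $g$, and the inner solver needs it to convexify every slice $f(\cdot,y)$. Write $\rho$ and $m$ for the weak convexity moduli of $g$ and of the slices. In [21] both are bounded by $\ell$.

The two moduli can be far apart, because only maximizing values of $y$ affect $g$, and maximization adds curvature. For example, $f(x,y)=-\frac12(x-y)^2$ on $[-1,1]^2$ has strongly concave slices, yet $g\equiv0$. When $\rho\ll m$, the outer loop would prefer a small proximal term, but its subproblems would then be nonconvex in $x$. This raises a question:

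*Which modulus determines the complexity of NC-C optimization: that of the objective, or that of the primal function?*

At high accuracy, the answer for randomized algorithms is the weighted geometric mean $m^{1/4}\rho^{3/4}$. Our contributions are as follows.

**(i) Upper bound.** We give a randomized Catalyst method whose expected oracle complexity has leading term $\mathcal O(\ell m^{1/4}\rho^{3/4}D_{\mathcal Y}\Delta\epsilon^{-3})$. It uses the problem parameters as input. It improves on Catalyst with proximal parameter $2m$ by a factor $(m/\rho)^{3/4}$.

**(ii) Lower bound.** For $\epsilon$ below an explicit threshold, every randomized first-order algorithm needs $\Omega(\ell m^{1/4}\rho^{3/4}D_{\mathcal Y}\Delta\epsilon^{-3})$ calls on some instance whose domains are high-dimensional balls. In particular, no algorithm can replace $m$ by $\rho$.

**Table 1.** Coefficient of $D_{\mathcal Y}\Delta\epsilon^{-3}$ in the oracle complexity, for small $\epsilon$.

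| Moduli | Upper bound | Lower bound |
|---|---|---|
| $\rho=m=\ell$ | $\tilde{\mathcal O}(\ell^2)$ [11, 17, 21]; $\mathcal O(\ell^2)$ [15] | $\Omega(\ell^2)$ [15, 19, 20] |
| $\rho=m\le\ell$ | $\tilde{\mathcal O}(\ell m)$, by [21] with parameter $2m$ | $\Omega(\ell m)$, **this paper** |
| $\rho\le m=\ell$ | $\mathcal O(\ell^{5/4}\rho^{3/4})$, randomized, **this paper** | $\Omega(\ell^{5/4}\rho^{3/4})$, **this paper** |
| $\rho\le m\le\ell$ | $\mathcal O(\ell m^{1/4}\rho^{3/4})$, randomized, **this paper** | $\Omega(\ell m^{1/4}\rho^{3/4})$, **this paper** |

### 1.1 Related work

**NC-C optimization.** The rate $\tilde{\mathcal O}(\ell^2D_{\mathcal Y}\Delta\epsilon^{-3})$ appears in [11, 17, 21]. Pan, Zheng and Li [15] removed the logarithms, and a single-loop method is given in [22]. Matching lower bounds are known for zero-respecting [19], deterministic [15] and randomized [20] algorithms. These bounds are stated in terms of $\ell$ alone. Kong and Monteiro [6] and Zhao [24] track the modulus of the slices.

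The closest precedent for our question is due to Drusvyatskiy and Paquette [5]. Their inertial prox-linear method for composite problems has a guarantee with two convexity constants. That guarantee counts prox-linear steps and has no accompanying lower bound.

**Inexact acceleration.** Solving the proximal subproblems of a weakly convex function by acceleration is standard [3], as is Catalyst for minimization [10]. Our estimator uses the randomized telescoping of Rhee and Glynn [16]. Asi et al. [1] applied this idea to Moreau envelopes and accelerated proximal methods. Paing and Jacot [14] use it for convex minimization when gradient accuracy is costly. Our inner solver is the SC-C Catalyst of [21], with a relative error condition as in [12] and an anchored subsolver as in [7].

**Lower bounds.** We use chain functions and random embeddings [4, 18], weakly convex chains related to those of [4, 25], and bilinear difference chains [13]. Placing a dual chain between consecutive primal coordinates goes back to [9, 23]. The new ingredient is a way to do this that adds curvature of order $-m$ to the slices and arbitrarily little negative curvature to the primal function.

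## 2 Preliminaries

Norms are Euclidean. We write $\mathcal P_{\mathcal Z}$ for projection onto $\mathcal Z$, $N_{\mathcal Z}$ for its normal cone, and $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $\rho$-weakly convex if adding $\frac\rho2\|\cdot\|^2$ makes it convex. The letters $c,C$ denote positive absolute constants. The notation $\tilde{\mathcal O}$ hides logarithms of $\ell/\rho$, $\rho\Delta/\epsilon^2$ and $\ell D_{\mathcal Y}/\epsilon$.

**Assumption 1.** The parameters satisfy $0<\rho\le m\le\ell$ and $D_{\mathcal Y},\Delta>0$. The set $\mathcal X$ is closed and convex, and $\mathcal Y$ is nonempty, compact and convex with diameter at most $D_{\mathcal Y}$. On $\mathcal X\times\mathcal Y$, the function $f$ is $\ell$-smooth, concave in $y$ and $m$-weakly convex in $x$. The function $g$ is $\rho$-weakly convex on $\mathcal X$, and a given point $x_0\in\mathcal X$ satisfies $g(x_0)-\inf_{\mathcal X}g\le\Delta$.

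Every $\ell$-smooth NC-C problem satisfies the two curvature conditions with $\rho=m=\ell$.

An algorithm knows the parameters, the domains and $x_0$. Each oracle call returns $f$ and $\nabla f$ at a point of $\mathcal X\times\mathcal Y$. The queries and the output $\hat x\in\mathcal X$ may be any measurable functions of earlier answers and a random seed.

For $\tau\ge2\rho$, define the Moreau envelope
$$g_\tau(u)=\min_{x\in\mathcal X}\Big\{g(x)+\frac\tau2\|x-u\|^2\Big\},$$
and let $p_\tau(u)$ be the minimizer. We use the stationarity measure of [21].

**Definition 1.** An algorithm finds an *$\epsilon$-stationary point* if $\mathbb E\|\nabla g_{2\ell}(\hat x)\|\le\epsilon$. The *randomized complexity* is the least worst-case expected number of calls with which this can be done for all instances satisfying Assumption 1, in all dimensions.

Let $\psi$ equal $g$ on $\mathcal X$ and $+\infty$ elsewhere. The following facts are standard.

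**Lemma 2.1.** *Let $\tau\ge2\rho$.*

1. *The envelope $g_\tau$ is $\tau$-smooth and $2\rho$-weakly convex, and $p_\tau$ is $2$-Lipschitz. Moreover, $\nabla g_\tau(u)=\tau(u-p_\tau(u))\in\partial\psi(p_\tau(u))$.*
2. *If $\xi\in\partial\psi(x)$, then $\|\nabla g_\tau(x')\|\le2\|\xi\|+\tau\|x'-x\|$ for every $x'$.*

We also use the following guarantee for the projected extra anchored gradient method.

**Lemma 2.2** (Cai, Oikonomou and Zheng [2]). *Let $\mathcal Z$ be closed and convex, let $\mathcal A$ be monotone and $L$-Lipschitz on $\mathcal Z$, and suppose $0\in\mathcal A(z^*)+N_{\mathcal Z}(z^*)$. From $z_0\in\mathcal Z$, using $\mathcal O(n)$ projections and evaluations of $\mathcal A$, the method finds $z\in\mathcal Z$ and a residual $e\in\mathcal A(z)+N_{\mathcal Z}(z)$ with $\|e\|\le CL\|z_0-z^*\|/n$.*

## 3 A Debiased Catalyst for NC-C Problems

### 3.1 The algorithm

We use a separate proximal parameter for each modulus. Set $G=g_{2m}$, $p=p_{2m}$ and $\kappa=m/\rho$. Computing $p(u)$ is an SC-C problem. Section 3.2 gives a deterministic procedure $\mathrm{Prox}(u,\eta)$ that returns a point of $\mathcal X$ within $\eta/(2m)$ of $p(u)$. Thus
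$$\widetilde\nabla(u,\eta):=2m\big(u-\mathrm{Prox}(u,\eta)\big)\quad\text{satisfies}\quad\|\widetilde\nabla(u,\eta)-\nabla G(u)\|\le\eta.\tag{2}$$

Since $G$ is $2\rho$-weakly convex, we can run a proximal point method on $G$ with a parameter of order $\rho$, and solve each subproblem in $\mathcal O(\sqrt\kappa)$ accelerated steps. These steps tolerate unbiased errors of size $\kappa^{1/4}\epsilon$, which can be much larger than the target accuracy. To remove the bias, draw $J\ge1$ with $\mathbb P(J=j)=2\cdot3^{-j}$ and set
$$\widehat\nabla(u,\sigma)=\widetilde\nabla(u,\sigma)+\frac{3^J}2\Big[\widetilde\nabla(u,2^{-J}\sigma)-\widetilde\nabla(u,2^{1-J}\sigma)\Big].\tag{3}$$
Every use of (3) draws a fresh $J$.

> **Algorithm 1: Debiased Catalyst**
>
> Set $\bar\epsilon=\epsilon/51$, $S=\lceil\rho\Delta/\bar\epsilon^2\rceil$, $K=\lceil5\sqrt\kappa\rceil$, $\sigma=\kappa^{1/4}\bar\epsilon$, $\alpha_k=2/(k+1)$ and $u_0=x_0$.
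>
> 1. For $t=0,\dots,S-1$, let $h_t=G+2\rho\|\cdot-u_t\|^2$ and $b_0=v_0=u_t$. For $k=1,\dots,K$, compute
> $$\begin{aligned}q_k&=(1-\alpha_k)b_{k-1}+\alpha_kv_{k-1},\\ v_k&=v_{k-1}-\tfrac{k}{12m}\big[\widehat\nabla(q_k,\sigma)+4\rho(q_k-u_t)\big],\\ b_k&=(1-\alpha_k)b_{k-1}+\alpha_kv_k.\end{aligned}$$
> Set $u_{t+1}=b_K$.
> 2. Draw $t$ uniformly from $\{0,\dots,S-1\}$ and let $\eta=\rho\bar\epsilon/\ell$. From $u_t$, take $\lceil3\kappa\log(\ell/\rho)\rceil$ gradient steps on $h_t$ with stepsize $1/(6m)$, replacing $\nabla G$ by $\widetilde\nabla(\cdot,\eta)$. Call the result $\tilde u$.
> 3. Output $\hat x=\mathrm{Prox}(\tilde u,\eta)$.

**Theorem 3.1** (Outer loops). *Under Assumption 1 and (2), Algorithm 1 finds an $\epsilon$-stationary point.*

### 3.2 Inner-loop and total complexity

Fix $u$ and let $F(x,y)=f(x,y)+m\|x-u\|^2$. For a center $z_t$, consider
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y)-\frac m2\|y-z_t\|^2.\tag{$\star$}$$
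Its gradient operator is $m$-strongly monotone and $3\ell$-Lipschitz. A *pass* means an application of Lemma 2.2 that produces a residual of norm at most $m/6$ times the initial distance to the saddle point. A pass costs $\mathcal O(\ell/m)$ calls.

> **Algorithm 2: $\mathrm{Prox}(u,\eta)$**
>
> Fix $y_0=v_0\in\mathcal Y$ and $I=\lceil6mD_{\mathcal Y}/\eta\rceil$. For $t=1,\dots,I$:
>
> 1. Set $z_t=(1-\alpha_t)y_{t-1}+\alpha_tv_{t-1}$.
> 2. If $t=1$, repeat passes on $(\star)$, starting from $(\mathcal P_{\mathcal X}u,y_0)$, until the residual has norm at most $\eta/5$. If $t\ge2$, make one pass from $(x_{t-1},\mathcal P_{\mathcal Y}z_t)$. Denote the result by $(x_t,y_t)$ and its residual by $e_t=(e_t^x,e_t^y)$.
> 3. Set $\xi_t=m(y_t-z_t)-e_t^y$ and $v_t=v_{t-1}+\frac t{2m}\xi_t$.
>
> Output $\bar x=\frac2{I(I+1)}\sum_{t=1}^Itx_t$.

**Proposition 3.1** (Inner loop). *Under Assumption 1, Algorithm 2 satisfies (2). Its number of oracle calls is*
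$$\mathcal O\left(\frac{\ell D_{\mathcal Y}}\eta+\frac\ell m\log\Big(2+\frac{\|\nabla G(u)\|+\ell D_{\mathcal Y}}\eta\Big)\right).$$

**Corollary 3.2** (Total complexity). *Under Assumption 1, if $\epsilon^2\le\rho\Delta$, Algorithm 1 finds an $\epsilon$-stationary point with an expected number of calls at most*
$$\mathcal O\left(\frac{\ell\,m^{1/4}\rho^{3/4}D_{\mathcal Y}\Delta}{\epsilon^3}\right)+\tilde{\mathcal O}\left(\frac{\ell\Delta}{\epsilon^2}+\frac{m\ell^2D_{\mathcal Y}}{\rho^2\epsilon}\right).$$

The leading term is the product of $\rho\Delta/\epsilon^2$ proximal steps, $\kappa^{1/2}$ accelerated steps for each, and $\ell D_{\mathcal Y}/(\kappa^{1/4}\epsilon)$ calls for each estimate.

## 4 A Matching Lower Bound

**Theorem 4.1.** *Let $0<\rho\le m\le\ell$ and $\tau\ge2\rho$, and suppose*
$$0<\epsilon\le c\min\left\{\sqrt{\rho\Delta},\ \ \rho D_{\mathcal Y}\sqrt{\frac\ell m},\ \ \frac{\ell\rho D_{\mathcal Y}^2}{\sqrt{m\Delta}}\right\}.\tag{4}$$
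*Consider a randomized algorithm that guarantees $\mathbb E\|\nabla g_\tau(\hat x)\|\le\epsilon$ on every instance satisfying Assumption 1. On some such instance, with $\mathcal X$ and $\mathcal Y$ Euclidean balls of sufficiently large dimension, its expected number of calls is at least*
$$c\,\frac{\ell\,m^{1/4}\rho^{3/4}D_{\mathcal Y}\Delta}{\epsilon^3}.$$

Take $\tau=2\ell$. The second term in Corollary 3.2 is $o(\epsilon^{-3})$, so the two bounds give our main result.

**Corollary 4.2.** *For all $0<\rho\le m\le\ell$ and $D_{\mathcal Y},\Delta>0$, there is $\epsilon_0>0$, depending on these parameters, such that for $\epsilon\le\epsilon_0$ the randomized complexity is $\Theta(\ell m^{1/4}\rho^{3/4}D_{\mathcal Y}\Delta\epsilon^{-3})$. The implied constants are absolute.*

### 4.1 The hard instance

An algorithm must discover coordinates $s_1,\dots,s_M$ in order. A nonconvex switch hides $s_{j+1}$ until a bilinear chain attached to $s_j$ has been traversed. The difficulty is that this switch is much more nonconvex than $g$ is allowed to be.

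We give the switch a weight close to $1-\|y\|^2/D^2$, where $D$ is the dual radius. Wherever the switch acts, the bilinear chain forces the maximizing $y$ onto the boundary of the dual ball. The switch therefore blocks the queries while contributing almost nothing to $g$.

Fix positive integers $T,M,N$ and reals $\Lambda\ge1$, $D>0$ such that
$$M\ge2T,\qquad N\le\Lambda D/3,\qquad W:=\Lambda D^2\ge\max\{9T^3,\,12T^{3/2}\sqrt M\}.\tag{5}$$
Later we take $T\approx\sqrt{m/\rho}$ and $\Lambda=\ell/m$. Let $\zeta\in(0,1]$ be a small threshold. The variables are $x=(s,w)\in\mathbb R^M\times\mathbb R^{M\times N}$ and $y\in\mathbb R^{M\times N}$, whose rows are denoted by $y_j$.

**The primal chain.** Put $s_0=11T$ and $\theta_i=s_{i-1}-s_i-8$. Define
$$Q(\theta)=\max_{\lambda\in P}\Big\{\langle\lambda,\theta\rangle-\tfrac12\|\lambda\|^2\Big\},\qquad P=\{\lambda\in[0,1]^M:\|\lambda\|^2\le T\}.$$
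Let $\chi(0)=0$ and $\chi'(t)=\min\{1,(2-t/W)_+\}$. Set
$$H_j(s)=\chi\big(Q(\theta_1,\dots,\theta_j,0,\dots,0)\big),\qquad H=H_M.$$
Let $V(s)=-\sum_{i=1}^M\int_0^{s_i}v(t)\,dt$, where
$$v(t)=\begin{cases}(-1-t)_+,&t\le1,\\ T^{-2}\min\{T,\ t-1,\ 12T-t\},&1\le t\le12T,\\ 12T-t,&t\ge12T.\end{cases}$$

**The switch.** For $1\le j<M$, let $d_j(x)$ be the distance from $(w_{j,N},s_{j+1},\dots,s_M)$ to the cube $[-1,1]^{M-j+1}$. Let $s^{(j)}$ be $s$ with $s_{j+1}$ replaced by $0$. Set
$$\omega_j=(1-d_j^2)_+^2,\qquad E_j=H(s)-H(s^{(j)}),\qquad B(x)=\sum_{j<M}\omega_jE_j.$$

**The bilinear chains.** Let $\pi$ be the odd function with $\pi'(t)=\min\{1,(2-|t|/\zeta)_+\}$. Let $\phi$ be the even $C^1$ function that vanishes on $[-\zeta,\zeta]$, has $\phi''=2$ for $\zeta<|t|<2\zeta$, and is affine on each side beyond that. Define
$$\Gamma(a,b)=ab-\pi(a)\pi(b)+\phi(a)-\phi(b).$$
This is a convex-concave approximation of $ab$ that vanishes near the origin. Put $w_{j,0}=s_j$, $\gamma_0=\gamma_N=N^{-1/2}$, and $\gamma_k=1$ for $0<k<N$. Set
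$$\Pi(x,y)=\sum_{j=1}^M\sum_{k=1}^N\big[\gamma_{k-1}\Gamma(w_{j,k-1},y_{j,k})+\gamma_k\Gamma(-w_{j,k},y_{j,k})\big].$$

**The objective.** Let $r_j(y)=D^{-2}\operatorname{dist}^2(y_j,[-\zeta,\zeta]^N)$ and $r=\sum_jr_j$. Define
$$f_0=(1-r)(H-B)+\sum_{j=1}^Mr_jH_j+V+\Lambda\Pi,\qquad\bar f=f_0-\frac{3\|y\|^2}{D^2},\tag{6}$$
and $\bar g(x)=\max_{\|y\|\le D}\bar f(x,y)$.

Order the $n=M(2N+1)$ coordinates block by block, with block $j$ listed as
$$s_j,\ y_{j,1},\ w_{j,1},\ \dots,\ y_{j,N},\ w_{j,N}.$$

**Proposition 4.1.** *There is an absolute constant $C_*\ge6$ for which the following hold. Assume (5), let $\delta=1/(12\sqrt T)$, and let $\zeta$ be sufficiently small.*

*(a) On $\{\|y\|\le D\}$, $\bar f$ is $C_*\Lambda$-smooth, strongly concave in $y$ and $C_*$-weakly convex in $x$.*

*(b) The function $\bar g$ is differentiable and $6/T^2$-weakly convex, and $\bar g(0)-\inf\bar g\le20M$.*

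*(c) If $\|\nabla\bar g(x)\|\le\delta$, then $s_i>2T$ for all $i$. Also, $\langle\nabla\bar g(x),x\rangle\ge-20M-\frac\delta6\|x\|$ for every $x$.*

*(d) Let $\mathcal R_t$ be the open set where all coordinates in positions $t,\dots,n$ have absolute value below $\zeta$. On $\mathcal R_t$, $f_0$ depends only on the first $t$ coordinates.*

## 5 Conclusion

At high accuracy, the randomized complexity of smooth NC-C optimization depends on the two weak convexity moduli through $m^{1/4}\rho^{3/4}$. A nearly convex primal function gives a polynomial speedup, but the nonconvexity of the slices still has a cost. We have not determined the complexity at moderate accuracy. The lower bound also covers deterministic algorithms, while the matching algorithm given here is randomized.

# Appendix

## A Proofs for Section 2

### Proof of Lemma 2.1

*Proof.* 1. We have the identity
$$\frac\tau2\|x-u\|^2+\frac{\tau\rho}{2(\tau-\rho)}\|u\|^2=\frac\rho2\|x\|^2+\frac{\tau-\rho}2\Big\|x-\frac{\tau u}{\tau-\rho}\Big\|^2.$$
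Hence $g_\tau(u)+\frac{\tau\rho}{2(\tau-\rho)}\|u\|^2$ is a Moreau envelope of the closed convex function $\psi+\frac\rho2\|\cdot\|^2$, evaluated at $\tau u/(\tau-\rho)$. The corresponding proximal point is $p_\tau(u)$.

Since $\tau/(\tau-\rho)\le2$, the map $p_\tau$ is $2$-Lipschitz, and $g_\tau$ is differentiable and $2\rho$-weakly convex with the stated gradient. The inclusion is the optimality condition for $p_\tau(u)$. Finally, $g_\tau-\frac\tau2\|\cdot\|^2$ is an infimum of affine functions and is therefore concave. As $2\rho\le\tau$, the two curvature bounds give $\tau$-smoothness.

2. The optimality condition gives $p_\tau(x+\xi/\tau)=x$, so $\nabla g_\tau(x+\xi/\tau)=\xi$. Now apply $\tau$-smoothness. □

## B Proofs for Section 3

### Proof of Theorem 3.1

*Proof.* **The estimator.** By (2), the bracket in (3) has norm at most $3\sigma2^{-J}$. The expectation of (3) is thus an absolutely convergent telescoping series with sum $\nabla G(u)$. Its variance is at most
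$$\sum_{j\ge1}\frac{3^j}2\cdot9\sigma^24^{-j}\le14\sigma^2.$$

**One proximal step.** We follow the usual analysis of accelerated stochastic approximation [8]. By Lemma 2.1, $h=h_t$ is $2\rho$-strongly convex and $6m$-smooth. Let $u_t^*$ be its minimizer, $h^*$ its minimum, and $R_t=\|u_t-u_t^*\|$.

Put $a_k=k/(12m)$ and $A_k=k(k+1)/(24m)$. Then $\alpha_k=a_k/A_k$ and $6mA_k\alpha_k^2\le1$. Let $\xi_k$ be the estimate of $\nabla h(q_k)$ used in step $k$, so that $b_k=q_k-\alpha_ka_k\xi_k$. Conditioning on the past, we have
$$\begin{aligned}A_k\mathbb Eh(b_k)&\le A_kh(q_k)-a_k^2\|\nabla h(q_k)\|^2+\tfrac12a_k^2\mathbb E\|\xi_k\|^2,\\ A_kh(q_k)&\le A_{k-1}h(b_{k-1})+a_kh^*+a_k\langle\nabla h(q_k),v_{k-1}-u_t^*\rangle,\\ \tfrac12\mathbb E\|v_k-u_t^*\|^2&=\tfrac12\|v_{k-1}-u_t^*\|^2-a_k\langle\nabla h(q_k),v_{k-1}-u_t^*\rangle+\tfrac12a_k^2\mathbb E\|\xi_k\|^2.\end{aligned}$$
The first line uses smoothness and the second uses convexity. Adding the three lines shows that
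$$\Phi_k=A_k\big(h(b_k)-h^*\big)+\tfrac12\|v_k-u_t^*\|^2$$
increases by at most $14\sigma^2a_k^2$ in expectation.

We have $\sum_{k\le K}a_k^2\le a_KA_K$. Since $5\sqrt\kappa\le K\le6\sqrt\kappa$, we also have $14\sigma^2a_K\le7\bar\epsilon^2/\rho$ and $1/\rho\le A_K\le2/\rho$. Therefore, conditionally on $u_t$,
$$\mathbb Eh(b_K)-h^*\le\frac\rho2R_t^2+\frac{7\bar\epsilon^2}\rho,\qquad\mathbb E\|v_k-u_t^*\|^2\le R_t^2+\frac{28\bar\epsilon^2}{\rho^2}.\tag{7}$$

**Descent.** Strong convexity gives $h^*\le G(u_t)-\rho R_t^2$, and clearly $G(u_{t+1})\le h(b_K)$. Also $G(u_0)-\inf G\le\Delta$. Summing the first bound in (7) yields
$$\frac\rho2\sum_{t<S}\mathbb ER_t^2\le\Delta+\frac{7S\bar\epsilon^2}\rho\le\frac{8S\bar\epsilon^2}\rho.\tag{8}$$
For the index drawn in step 2, put $\gamma=\|\nabla G(u_t^*)\|=4\rho R_t$. Then (8) gives $\mathbb E\gamma^2\le256\bar\epsilon^2$.

**The output.** An exact gradient step on $h_t$ contracts the distance to $u_t^*$ by the factor $1-1/(3\kappa)$. The gradient error adds at most $\eta/(6m)$ per step. Hence
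$$\|\tilde u-u_t^*\|\le\frac\rho\ell R_t+\frac\eta{2\rho}=\frac{\gamma+2\bar\epsilon}{4\ell},$$
and so
$$\|\hat x-p(u_t^*)\|\le2\|\tilde u-u_t^*\|+\frac\eta{2m}\le\frac{\gamma+3\bar\epsilon}{2\ell}.$$
Since $\nabla G(u_t^*)\in\partial\psi(p(u_t^*))$, Lemma 2.1 gives $\|\nabla g_{2\ell}(\hat x)\|\le3\gamma+3\bar\epsilon$. The expectation is at most $51\bar\epsilon=\epsilon$. □

### Proof of Proposition 3.1

*Proof.* By strong monotonicity, a point with residual $e$ lies within $\|e\|/m$ of the saddle point of $(\star)$. For $t\ge2$, let
$$\delta_t^2=\|x_t-x_{t-1}\|^2+\|y_t-z_t\|^2.$$
Projecting $z_t$ does not increase its distance to the dual solution. The initial distance of the pass is therefore at most $\delta_t+\|e_t\|/m$, which gives
$$\|e_t\|\le m\delta_t/5\qquad(t\ge2).\tag{9}$$

Write $F_t=F(x_t,y_t)$. By the definition of the residual,
$$e_t^x\in\nabla_xF(x_t,y_t)+N_{\mathcal X}(x_t),\qquad\xi_t\in\nabla_yF(x_t,y_t)-N_{\mathcal Y}(y_t).$$
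Concavity, $m$-strong convexity and Young's inequality imply that, for $x\in\mathcal X$ and $y\in\mathcal Y$,
$$F(x_t,y)\le F_t+\langle\xi_t,y-y_t\rangle,\qquad F(x,y_t)\ge F_t+\frac m4\|x-x_t\|^2-\frac{\|e_t\|^2}m.\tag{10}$$

In this proof let $a_t=t/(2m)$ and $A_t=t(t+1)/(4m)$, so that $\alpha_t=a_t/A_t$ and $a_t^2\le A_t/m$. The first inequality in (10) gives
$$\begin{aligned}&a_tF(x_t,y)+A_{t-1}F(x_t,y_{t-1})-A_tF_t\\&\quad\le a_t\langle\xi_t,y-v_{t-1}\rangle+A_t\langle\xi_t,z_t-y_t\rangle\\&\quad\le\tfrac12\|y-v_{t-1}\|^2-\tfrac12\|y-v_t\|^2+\frac{A_t}{2m}\big(\|e_t\|^2-m^2\|y_t-z_t\|^2\big).\end{aligned}$$
The last step uses the update of $v_t$ and the identity
$$2m\langle\xi_t,z_t-y_t\rangle=\|e_t^y\|^2-\|\xi_t\|^2-m^2\|y_t-z_t\|^2.$$

Use the second inequality in (10) to bound $F(x_t,y_{t-1})$ and $\min_xF(x,y_I)$ from below. Summing over $t$ and using convexity in $x$, we obtain
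$$A_I\Big[F(\bar x,y)-\min_xF(x,y_I)\Big]\le\frac{D_{\mathcal Y}^2}2+\frac{3A_1}{2m}\|e_1\|^2+\sum_{t=2}^I\Big[\frac{3A_t}{2m}\|e_t\|^2-\frac m4A_{t-1}\delta_t^2\Big].$$
Each summand is nonpositive, by (9) and $A_t\le3A_{t-1}$. Thus
$$\max_yF(\bar x,y)-\min_xF(x,y_I)\le\frac{2mD_{\mathcal Y}^2}{I^2}+\frac{3\eta^2}{50m}\le\frac{\eta^2}{8m}.$$
The function $\max_yF(\cdot,y)$ is $m$-strongly convex with minimizer $p(u)$. By weak duality, $\|\bar x-p(u)\|\le\eta/(2m)$.

The steps $t\ge2$ cost $\mathcal O(\ell D_{\mathcal Y}/\eta)$ calls in total. For $t=1$, note that $y\mapsto\arg\min_xF(x,y)$ is $(\ell/m)$-Lipschitz. Both $p(u)$ and the primal solution of $(\star)$ lie in its range. The initial distance is therefore at most $\|u-p(u)\|+(1+\ell/m)D_{\mathcal Y}$. Each pass divides the distance by at least $6$, which gives the logarithmic term. □

### Proof of Corollary 3.2

*Proof.* Both $\mathbb E2^J$ and $\mathbb EJ$ are absolute constants. The expected cost of (3) therefore obeys the bound of Proposition 3.1 with $\eta=\sigma$.

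We next bound the logarithms. At any point $q$ used for $h_t$,
$$\|\nabla G(q)\|\le4\rho R_t+2m\|q-u_t^*\|.$$
Each $q_k$ is a fixed convex combination of $v_0,\dots,v_{k-1}$. The points in steps 2 and 3 lie within $R_t+\bar\epsilon/\ell$ of $u_t^*$. By (7), (8) and $\epsilon^2\le\rho\Delta$, all these points satisfy $\mathbb E\|\nabla G(q)\|=\mathcal O(m\sqrt{\Delta/\rho})$. Jensen's inequality shows that each logarithm has expectation $\tilde{\mathcal O}(1)$.

Step 1 thus has expected cost
$$SK\left[\mathcal O\Big(\frac{\ell D_{\mathcal Y}}\sigma\Big)+\tilde{\mathcal O}\Big(\frac\ell m\Big)\right]=\mathcal O\Big(\frac{\ell\rho\kappa^{1/4}D_{\mathcal Y}\Delta}{\epsilon^3}\Big)+\tilde{\mathcal O}\Big(\frac{\ell\Delta}{\epsilon^2}\Big).$$
Steps 2 and 3 make $\tilde{\mathcal O}(\kappa)$ calls to Prox with accuracy $\rho\bar\epsilon/\ell$. Their expected cost is $\tilde{\mathcal O}\big(m\ell^2D_{\mathcal Y}/(\rho^2\epsilon)+\ell/\rho\big)$, and $\ell/\rho\le\ell\Delta/\epsilon^2$. □

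## C Proofs for Section 4

Throughout this section we assume (5) and $\|y\|\le D$. The notation $o(1)$ means a quantity that tends to zero as $\zeta\to0$, uniformly in $(x,y)$, with the other parameters fixed.

### Properties of the components

**The primal chain.** The function $Q$ is convex and nonnegative, with $\nabla Q=\mathcal P_P$. Setting a coordinate of a point of $P$ to zero keeps it in $P$. Hence $Q(\theta)=Q(\theta_+)$, and $\partial_iQ(\theta)>0$ only if $\theta_i>0$. The map $s\mapsto\theta$ is $2$-Lipschitz, and $0\le\chi'\le1$. It follows that
$$0\le H_j\le H\le\tfrac32W,\quad H-H_j\le\sum_{k>j}(\theta_k)_+,\quad\|\nabla H_j\|\le2\sqrt T,\quad|\partial_iH_j|\le1.\tag{11}$$
Since $\chi'$ is $1/W$-Lipschitz, each $H_j$ is $5$-smooth and weakly convex with modulus $4T/W\le4/T^2$.

The function $V$ is $1$-smooth and $1/T^2$-weakly convex. It satisfies $V\ge-12M$ and $\langle\nabla V(s),s\rangle\ge-12M$.

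**The switch.** If $\omega_j\ne0$, then $|w_{j,N}|<2$ and $|s_k|<2$ for $k>j$. If also $s_j\le6$, then $\theta_k\le0$ for all $k>j$, at both $s$ and $s^{(j)}$, so $E_j=0$. Thus $\omega_jE_j$ vanishes outside
$$Z_j=\{x:\ s_j\ge6,\ |w_{j,N}|\le2,\ |s_k|\le2\text{ for all }k>j\}.$$
These sets are closed and pairwise disjoint.

On the convex set $\{d_j\le1\}$ we have $|E_j|\le2$ and $\|\nabla E_j\|\le1+5|s_{j+1}|\le11$. There, $\omega_j$ and its gradient are bounded by absolute constants, and both $\omega_j$ and $E_j$ are $C$-smooth. The product and its gradient vanish on $\{d_j\ge1\}$. By disjointness,
$$|B|\le2,\qquad\|\nabla B\|\le C,\qquad B\text{ is }C\text{-smooth}.\tag{12}$$

**The bilinear chains.** We have $|\pi|\le\frac32\zeta$ and $|\phi'|\le2\zeta$. Also $|\pi''|=1/\zeta$ where $\phi''=2$, and $\pi''=0$ almost everywhere else. So $\Gamma$ is convex in $a$, concave in $b$, and $5$-smooth. It vanishes on $[-\zeta,\zeta]^2$, and its partial derivatives differ from those of $ab$ by at most $4\zeta$.

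Each coordinate occurs in at most two terms of $\Pi$. Hence $\Pi$ is convex-concave and $C$-smooth, and
$$\Pi(0,y)\le0\le\Pi(x,0),\qquad\nabla\Pi=\nabla\langle y,\mathbf Ax\rangle+o(1),\tag{13}$$
where $(\mathbf Ax)_{j,k}=\gamma_{k-1}w_{j,k-1}-\gamma_kw_{j,k}$.

The entries of $(\mathbf Ax)_j$ sum to $(s_j-w_{j,N})/\sqrt N$, so
$$\|(\mathbf Ax)_j\|\ge|s_j-w_{j,N}|/N.\tag{14}$$
The $w$-entries of $\mathbf A^\top y$ in block $j$ are $y_{j,k+1}-y_{j,k}$ for $k<N$, followed by $-y_{j,N}/\sqrt N$. By telescoping and Cauchy–Schwarz, each $|y_{j,k}|$ is at most $\sqrt{2N}$ times the norm of these entries. The $s_j$-entry of $\mathbf A^\top y$ is $y_{j,1}/\sqrt N$. Therefore
$$\|y\|\le\sqrt2N\|(\mathbf A^\top y)_w\|,\qquad\|(\mathbf A^\top y)_s\|\le\sqrt2\|(\mathbf A^\top y)_w\|.\tag{15}$$

**Lemma C.1.** *If $\|\nabla(H+V)(s)\|\le1/(3\sqrt T)$, then $s_i>2T$ for all $i$.*

*Proof.* Let $\lambda=\nabla Q(\theta)$, $\lambda_{M+1}=0$ and $e=-\nabla(H+V)(s)$. Then
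$$e_i=\chi'(Q(\theta))(\lambda_i-\lambda_{i+1})+v(s_i).$$
This gives $|v(s_i)|\le2$, so $-3\le s_i\le12T+2$. Consequently
$$Q(\theta)\le\sqrt T\|\theta_+\|\le12T^{3/2}\sqrt M\le W,$$
and $\chi'(Q(\theta))=1$.

If $\lambda_i>0$, then $s_i<s_{i-1}-8\le12T$, and hence $v(s_i)\ge0$. Let $\mathcal I$ be a maximal run of consecutive indices with $\lambda_i>0$. Then $8|\mathcal I|<12T+5$, so $|\mathcal I|\le2T$. For $k\in\mathcal I$, telescoping gives
$$\lambda_k\le\sum_{i\in\mathcal I,\,i\ge k}e_i\le\sqrt{2T}\,\|e_{\mathcal I}\|.$$
It follows that $\|\lambda\|_\infty<\frac12$ and $\|\lambda\|^2\le4T^2\|e\|^2<T$. Only the nonnegativity constraints of $P$ can then be active, so $\lambda=\theta_+$. In particular, $s_{i-1}-s_i<9$ for all $i$.

Suppose $s_k\le2T$ for some $k$. Let $a<k$ be the largest index with $s_a\ge11T$, which exists because $s_0=11T$. Then $k-a>T$. For $a<i\le a+T$ we have $2T<s_i<11T$, and so $v(s_i)=1/T$. Hence
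$$\sum_{i=a+1}^{a+T}e_i=\lambda_{a+1}-\lambda_{a+T+1}+1>\tfrac12.$$
The left side is at most $\sqrt T\|e\|\le\frac13$, a contradiction. □

### Proof of Proposition 4.1

*Proof.* **Part (a).** The functions $r_j$ are convex and depend on disjoint blocks. They satisfy
$$0\le r\le\frac{\|y\|^2}{D^2}\le1,\qquad\|\nabla r\|\le\frac2D,\qquad\sum_j|r_j(y)-r_j(y')|\le\frac2D\|y-y'\|,$$
and $r$ is $2/D^2$-smooth. Rewrite (6) as
$$\bar f=H+V-\sum_jr_j(H-H_j)-(1-r)B+\Lambda\Pi-\frac{3\|y\|^2}{D^2}.\tag{16}$$
The terms $-r_j(H-H_j)$ and $\Lambda\Pi$ are concave in $y$. The term $rB$ is $4/D^2$-smooth in $y$, while the last term is $6/D^2$-strongly concave. So $\bar f$ is strongly concave in $y$.

By (11) and (12), the smoothness constant of (16) is at most
$$C\big(1+\Lambda+\sqrt T/D+W/D^2\big).$$
This is $\mathcal O(\Lambda)$, because $W/D^2=\Lambda$ and $T\le W$.

In (6), $(1-r)H+\sum_jr_jH_j$ is a convex combination. Thus, for each fixed $y$,
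$$\bar f(\cdot,y)+(1-r(y))B\quad\text{is }5/T^2\text{-weakly convex}.\tag{17}$$
Together with (12), this proves (a).

**Part (b).** Let $y^*(x)$ be the unique maximizer. By Danskin's theorem, $\bar g$ is differentiable and $\nabla\bar g(x)=\nabla_x\bar f(x,y^*(x))$.

We claim that $\|y^*(x)\|=D$ whenever $x\in Z_j$. By (13),
$$\nabla_{y_j}\bar f=\Lambda(\mathbf Ax)_j-(H-H_j-B)\nabla r_j-\frac{6y_j}{D^2}+o(1).$$
For $x\in Z_j$, the first term has norm at least $3(s_j-2)/D$, by (14) and (5). By (11), $0\le H-H_j\le s_j-6$. The next two terms therefore have total norm at most $(2(s_j-4)+6)/D$. It follows that
$$\|\nabla_{y_j}\bar f\|\ge\frac{s_j-4}D-o(1)\ge\frac2D-o(1)>0$$
throughout the dual ball. There is no interior maximizer, which proves the claim.

On the sphere $\|y\|=D$ we have $\sqrt{r(y)}\ge1-\zeta\sqrt n/D$. Hence every $x$ satisfies
$$B\equiv0\text{ near }x,\qquad\text{or}\qquad1-r(y^*(x))=o(1).\tag{18}$$
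In both cases, (17) and (12) show that $\bar f(\cdot,y^*(x))$ is $6/T^2$-weakly convex near $x$, once $\zeta$ is small. This function lies below $\bar g$ and agrees with it at $x$. So $\bar g+3\|\cdot\|^2/T^2$ has a local affine minorant touching it at every point.

A continuous function with this property is convex. To see this, restrict it to a segment and subtract the chord. If the resulting maximum is positive, consider the leftmost maximizer, which is interior. The local minorant there must have slope zero. Nearby points to its left are then also maximizers, a contradiction.

Finally, $B(0)=0$, so (13) and (16) give $\bar g(0)\le H(0)\le11T$. Also $\bar g(x)\ge\bar f(x,0)\ge-2-12M$. Since $M\ge2T$, the gap is at most $20M$.

**Part (c).** Write $y=y^*(x)$. By (12) and (18), $(1-r)\nabla B=o(1)$. Thus
$$\nabla\bar g(x)=\nabla(H+V)-\sum_jr_j\nabla(H-H_j)+\Lambda\mathbf A^\top y+o(1).$$
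Suppose its norm is at most $\delta$. The first two terms have no $w$-component, so $\Lambda\|(\mathbf A^\top y)_w\|\le\sqrt2\delta$ for small $\zeta$. By (15) and (5), $\Lambda\|(\mathbf A^\top y)_s\|\le2\delta$ and $\|y\|\le\delta D$. In particular $r\le\delta^2$. The $s$-component now gives
$$\|\nabla(H+V)(s)\|\le3\delta+4\sqrt T\delta^2+o(1)\le4\delta=\frac1{3\sqrt T},$$
and Lemma C.1 applies.

For the second assertion, let $x$ be arbitrary. Convexity and nonnegativity of $Q$ give $\langle\nabla H_j(s),s\rangle\ge-11T$ for all $j$. Next, combine $\bar f(x,y)\ge\bar f(x,0)$ with (16) and $rB\le2\|y\|^2/D^2$. This gives $\Pi(x,y)\ge\Pi(x,0)\ge0$. By convexity and (13),
$$\langle\nabla_x\Pi(x,y),x\rangle\ge\Pi(x,y)-\Pi(0,y)\ge0.$$
Differentiating (6), we conclude that $\langle\nabla\bar g(x),x\rangle\ge-11T-12M-o(1)\|x\|$, which suffices.

**Part (d).** Work on $\mathcal R_t$, and let position $t$ lie in block $i$. Each term of $\Pi$ involves two consecutive coordinates and vanishes when both are below $\zeta$ in absolute value. So $\Pi$ does not depend on coordinates after position $t$. The same holds for $V$ and every $r_j$. Moreover, $r_j=0$ for $j>i$, and $H_j$ depends only on $s_1,\dots,s_j$.

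It remains to consider $H-B$. If $i=M$, it involves no coordinate after position $t$. If $i<M$, then $\omega_i=1$ and $\omega_jE_j=0$ for $j>i$, so
$$H-B=H(s^{(i)})-\sum_{j<i}\omega_jE_j.$$
The first term does not involve $s_{i+1}$, and at $s^{(i)}$ we have $\theta_k<0$ for all $k>i+1$. For $j<i$, the factor $\omega_j$ does not depend on the small coordinates. Where it is nonzero, $|s_i|<2$, so $\theta_k<0$ for all $k>i$ in both terms of $E_j$. Hence no term depends on a coordinate after position $t$. □

### Proof of Theorem 4.1

*Proof.* **Parameters.** Set
$$\alpha=\frac m{C_*},\qquad\Lambda=\frac\ell m,\qquad T=\Big\lceil\sqrt{m/\rho}\Big\rceil,\qquad\beta=\frac{144\epsilon\sqrt T}\alpha,$$
$$D=\frac{D_{\mathcal Y}}{2\beta},\qquad N=\Big\lfloor\frac{\Lambda D}3\Big\rfloor,\qquad M=\Big\lfloor\frac\Delta{20\alpha\beta^2}\Big\rfloor.$$
Up to absolute constants and rounding,
$$M\asymp\frac{m\Delta}{\epsilon^2T},\qquad N\asymp\frac{\ell D_{\mathcal Y}}{\epsilon\sqrt T},\qquad W\asymp\frac{\ell mD_{\mathcal Y}^2}{\epsilon^2T}.$$
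For small $c$, the three conditions in (4) give, respectively, $M\ge2T$, $W\ge9T^3$ and $W\ge12T^{3/2}\sqrt M$. Also $\Lambda D\ge\sqrt W\ge3$, so $N\ge1$. Thus (5) holds, and
$$MN\asymp\frac{\ell\,m^{1/4}\rho^{3/4}D_{\mathcal Y}\Delta}{\epsilon^3}.\tag{19}$$
Fix $\zeta$ as in Proposition 4.1.

**Embedding.** Let $U\in\mathbb R^{d\times M(N+1)}$ and $U'\in\mathbb R^{d\times MN}$ be independent, uniformly random matrices with orthonormal columns. On the balls $\|x\|\le R:=120M/\delta$ and $\|y\|\le D$ in $\mathbb R^d$, define
$$f(x,y)=f_0(U^\top x,U'^\top y)-\frac{3\|y\|^2}{D^2},\qquad x_0=0.$$
A component of $y$ orthogonal to the range of $U'$ contributes only a negative quadratic. So $f$ has the properties in Proposition 4.1(a), and $g(x)=\bar g(U^\top x)$.

The scaled objective $\alpha\beta^2f(x/\beta,y/\beta)$ satisfies Assumption 1, because $6\alpha/T^2\le\rho$. It suffices to work with $f$. In these units the envelope parameter is $\tau'=\tau/\alpha\ge12/T^2$, and the required accuracy is $\epsilon/(\alpha\beta)=\delta/12$.

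**Unfinished points are not stationary.** Suppose $\|\nabla g_{\tau'}(x)\|\le\delta/3$, and put $x^+=p_{\tau'}(x)$. Then
$$\nabla g_{\tau'}(x)=\nabla g(x^+)+\nu x^+$$
for some $\nu\ge0$, with $\nu=0$ unless $\|x^+\|=R$. If $\nu>0$, take the inner product with $x^+/R$. Proposition 4.1(c) gives
$$\nu R\le\frac\delta3+\frac{20M}R+\frac\delta6=\frac{2\delta}3.$$
In either case $\|\nabla g(x^+)\|\le\delta$, so every $s$-coordinate of $U^\top x^+$ exceeds $2T$.

On the other hand, $\|x-x^+\|\le\delta/(3\tau')<T^{3/2}$. Therefore at least one of the last $T$ $s$-coordinates of $U^\top x$ exceeds $1$.

**Progress of the algorithm.** Stop the algorithm after at most $MN$ calls. Treat its output, or $0$ if it has none, as a further query with $y=0$. Repeat that query until there are $MN+1$ queries in all.

Consider a simulated run in which query $t$ is answered using a truncated objective: the arguments of $f_0$ after position $t$ are set to zero. List the columns of $U$ and $U'$ in the order of the coordinates. The $t$-th simulated query depends only on the seed and the first $t-1$ columns.

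Given these, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-n$. Its inner product with the relevant part of the query has second moment at most $(R^2+D^2)/(d-n)$. By Markov's inequality and a union bound, the probability that, for some $t$, the coordinates of query $t$ lie outside $\mathcal R_t$ is at most
$$\frac{n^2(R^2+D^2)}{\zeta^2(d-n)}.$$
This is at most $\frac14$ for large $d$.

Outside this event, Proposition 4.1(d) shows that the true and truncated objectives agree in a neighborhood of each query. By induction, the true and simulated runs coincide. Since $MN\le(M-T)(2N+1)$, every coordinate in the last $T$ blocks of the output is then below $\zeta\le1$ in absolute value. Consequently
$$\mathbb P\big(\text{at most }MN\text{ calls, and }\|\nabla g_{\tau'}(\hat x)\|\le\delta/3\big)\le\tfrac14.$$

The assumed guarantee and Markov's inequality give $\|\nabla g_{\tau'}(\hat x)\|\le\delta/3$ with probability at least $\frac34$. So the algorithm makes more than $MN$ calls with probability at least $\frac12$. For some fixed $U$ and $U'$, its expected number of calls is therefore at least $MN/2$, and (19) completes the proof. □
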